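# Lower Bounds on Moment Relaxations for Power System State Estimation with Line Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the voltage magnitudes, one flow meter determines the angle across a line up to a reflection. Zhang, Madani and Lavaei showed that conic relaxations recover the state from such meters on a spanning tree when every line angle lies in a half-circle chosen in advance. This paper bounds what can be gained beyond that condition by adding measurements and passing to the moment relaxation of order $d$.

Let the tree-line angles of an $N$-bus network be independent with uniformly bounded densities. Let the data be noiseless, let the additional measurements involve $c$ buses, and let the quadratic objective be supported on the tree and on those buses. If $cd\log(2d)=o(N)$, the recovery probability exceeds the half-circle guarantee by at most a factor $e^{o(N)}$. For reactive meters on lossless lines, with angles uniform in an arbitrarily small fixed interval centered at zero, the best probability is $2^{-N+o(N)}$.

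On a path, by contrast, two phasor measurement units determine almost every state, and $c\ge2$ evenly spaced units give almost sure recovery at order $O(N/c)$. For reflection-symmetric angle distributions, no phase-invariant polynomial objective lowers this order by more than a logarithmic factor. Finally, we construct bounded-degree meshed networks on which a random state is determined to any fixed accuracy under inverse-polylogarithmic noise, while relaxations of order $\Omega(\log N)$ fit the exact data with a matrix nearly orthogonal to the true one.

**Index Terms.** Power system state estimation, power flow analysis, moment relaxations, reactive power measurements, lower bounds.

## Nomenclature

*A. Sets and numbers*

- $N$, $d$: number of buses and order of the relaxation.
- $\mathcal T$: metered spanning tree.
- $\mathcal S$, $c$: set and number of buses involved in additional measurements.

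*B. Input signals and constants*

- $\mathbf v$, $\theta_e$: true voltage vector and angle across line $e$.
- $\beta_e$, $a_e$: reflection axis of the meter on $e$, and the offset $\theta_e-\beta_e$.
- $\mathbf M_0$, $\mathbf M_j$, $z_j$: objective matrix, measurement matrices and measured values.

*C. Variables and functions*

- $\mathbf u$: vector of unknown voltages.
- $\Lambda$, $\mathbf X$: moment functional and the matrix $\Lambda(\mathbf u\mathbf u^*)$.

## I. Introduction

A grid operator infers bus voltages from meter readings that are quadratic in those voltages. Convex relaxations can do this without an initial guess. It is therefore useful to know when a relaxation finds a state that the meters determine, and when it cannot.

### A. Power Flow Analysis

AC power flow feasibility is NP-hard in the worst case [2], [3]. Near the flat voltage profile, a semidefinite program (SDP) with a designed objective nevertheless solves the power flow equations [4].

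Zhang, Madani and Lavaei [1] obtained a recovery region that does not shrink with the network. They measure all voltage magnitudes and the active flows on a spanning tree. Their SDP and second-order cone program (SOCP) are exact if each line angle lies in a prescribed half-circle, which is $(-90^\circ,90^\circ)$ for a lossless line.

For reactive meters, the boundary of the half-circle passes through the normal operating range. The authors of [1] concluded that the objective cannot then be designed beforehand. Their argument concerns one dual certificate for one relaxation. It leaves open whether a few more meters, which can make the state unique, and a tighter relaxation would remove the obstacle. The natural tightening is the moment hierarchy [5], whose low orders solve many power system benchmarks [6], [7].

Existing lower bounds do not settle this question. Lossless reactive flows reveal the absolute values of the line angles, so Saxe's theorem on embedding weighted graphs in a line [8] gives conditional hardness for specially chosen data. Grigoriev's unconditional bound for knapsack [9] concerns equal weights and low-degree polynomials in binary variables. Here the weights are arbitrary real numbers, and a single bus voltage has full degree in the binary choices on the lines upstream.

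### B. Power System State Estimation

The SDP approach to noisy data was introduced in [12], and error bounds were proved in [1], [4]. Later guarantees use more information per line. The method of [13] first estimates the voltage products on the lines from a linear model. The spectral method of [14] is exact for noiseless observable data, but needs active and reactive measurements in pairs. On the negative side, least-squares estimation can have spurious local minima [15]. We know of no earlier lower bound on the moment order needed to recover a typical state from line measurements.

### C. Contributions

Theorem 1 gives a deterministic condition under which the order-$d$ relaxation fails to enforce consistency of angles around cycles. Its proof extends the equivalence-class argument of Grigoriev [10] and Schoenebeck [11] from characters to commuting projections. This removes the need for arithmetic structure in the data. Three consequences follow.

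- For independent tree-line angles with bounded densities, and sparse objectives as in [1], the SOCP of [1] has the optimal recovery exponent whenever $cd\log(2d)=o(N)$ (Theorem 2).
- If the angle distributions are also reflection-symmetric, almost sure recovery requires $cd\log(2d)=\Omega(N)$ for every phase-invariant polynomial objective (Theorem 3). On a path, $cd=O(N)$ suffices (Theorem 4).
- On subdivided expander networks, failure persists for random states that the data determine robustly (Theorem 5).

These bounds are unconditional, but they concern the moment hierarchy and not all algorithms. Lattice reduction, for example, solves random subset-sum problems when enough digits are available [16].

### D. Notations

The imaginary unit is $\mathrm j$. A bar denotes complex conjugation and $(\cdot)^*$ the conjugate transpose. The vectors $\mathbf e_i$ are standard basis vectors, and $\mathbf 1$ is the all-ones vector. The degree of a polynomial is its total degree in $\mathbf u$ and $\bar{\mathbf u}$.

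## II. Preliminaries

### A. System Modeling

The state $\mathbf v\in\mathbb C^N$ has no zero entry. Noiseless measurements are Hermitian forms $z_j=\mathbf v^*\mathbf M_j\mathbf v$, and they always include every $|v_k|^2$.

A line $e=(s,t)$ has admittance $y_e\ne0$ and angle $\theta_e=\angle v_s-\angle v_t$. The complex power entering it at $s$ is $\bar y_e(|v_s|^2-v_s\bar v_t)$. Given the magnitudes, one flow meter therefore reads

$$\operatorname{Re}\big(e^{-\mathrm j\beta_e}v_s\bar v_t\big)=|v_s||v_t|\cos a_e,\qquad a_e:=\theta_e-\beta_e. \tag{1}$$

Here $\beta_e=\angle y_e$ for an active meter and $\beta_e=\angle y_e+\pi/2$ for a reactive meter. On a lossless line these values are $-\pi/2$ and $0$.

To *mirror* $e$ is to replace $a_e$ by $-a_e$. This multiplies $v_s\bar v_t$ by $e^{-2\mathrm ja_e}$ and leaves the reading unchanged.

### B. Moment Relaxation of Power Flow Equations

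The relaxation of order $d\ge1$ optimizes over linear functionals $\Lambda$ on polynomials of degree at most $2d$:

$$
\begin{aligned}
\text{minimize}\quad&\Lambda(\mathbf u^*\mathbf M_0\mathbf u)=\operatorname{Tr}(\mathbf M_0\mathbf X)\\
\text{subject to}\quad&\Lambda(1)=1,\\
&\Lambda(|f|^2)\ge0&&\text{if }\deg f\le d,\\
&\Lambda\big(f\cdot(\mathbf u^*\mathbf M_j\mathbf u-z_j)\big)=0&&\text{if }\deg f\le2d-2,\ \text{for all }j.
\end{aligned}\tag{2}
$$

This is the dense hierarchy of [5] in rectangular coordinates. For $d=1$ it is equivalent to the SDP of [1].

**Definition 1 (Recovery).** Relaxation (2), with the data of $\mathbf v$, *recovers* $\mathbf v$ if evaluation at $\mathbf v$ is optimal and every optimal $\Lambda$ has $\mathbf X=\mathbf v\mathbf v^*$.

The guarantee of [1] takes the following form. Put one meter on each line of a spanning tree $\mathcal T$, choose signs $\sigma_e$, and minimize

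$$-\sum_{e=(s,t)\in\mathcal T}\sigma_e\operatorname{Im}\big(e^{-\mathrm j\beta_e}X_{st}\big). \tag{3}$$

The meters fix the corresponding real parts, and $|X_{st}|\le|v_s||v_t|$. Hence the SOCP, and (2) at every order, recovers $\mathbf v$ whenever $\sigma_e\sin a_e>0$ on all of $\mathcal T$.

## III. Limits of Exact Recovery of Power Flow Solution

**Definition 2 (Adverse line).** A metered line $(s,t)$ is *adverse* if mirroring it does not increase its objective term $2\operatorname{Re}(M_{0;ts}v_s\bar v_t)$.

The change in this term is a constant multiple of $\sin a_e$. The offsets for which $e$ is not adverse therefore form one of the half-circles $\{\sin a_e>0\}$ and $\{\sin a_e<0\}$, or the empty set.

**Definition 3 (Flexible set).** A set $\mathcal C$ of metered lines is *$d$-flexible* if

$$\sum_{\xi=1}^{4d}\ \prod_{e\in\mathcal C}|\cos(\xi a_e)|\le\frac14 . \tag{4}$$

**Definition 4 (Chain decomposition).** Let $\mathcal W$ be a set of lines with one meter each. Partition the buses into *areas* so that every other measurement involves only one area. Contract each area to a vertex and keep only the lines of $\mathcal W$. Suppose that the result arises from a multigraph $\Gamma$ by replacing each edge with a path.

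These paths are the *chains*. The areas that are vertices of $\Gamma$ are the *hubs*, and the other areas are *inner*. A bus is *attached* to a hub if it lies in that hub or in an inner area of a chain ending there.

**Theorem 1.** *Suppose that every chain is $d$-flexible and that $\Gamma$ has no cycle with at most $2d$ edges. Then (2) has a feasible point such that:*

1. *$X_{kl}=v_k\bar v_l$ whenever $k$ and $l$ lie in the same area;*
2. *for $(s,t)\in\mathcal W$, the entry $X_{st}$ is a convex combination of $v_s\bar v_t$ and its mirrored value;*
3. *$X_{kl}=0$ unless $k$ and $l$ are attached to a common hub.*

*Proof.* See Appendix A. ∎

Suppose in addition that all lines of $\mathcal W$ are adverse, and that $\mathbf M_0$ couples different areas only along $\mathcal W$. By properties 1 and 2, this point costs no more than $\mathbf v$. If there are at least two hubs, property 3 shows that $\mathbf v$ is not recovered.

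**Remark 1.** The proof also permits any quadratic inequality on the two ends of a line, with its localizing constraints, if it holds at the true value and, for lines of $\mathcal W$, at the mirrored value. The line must belong to $\mathcal W$ or lie within an area. This covers limits $|\theta_e|\le\Theta\le\pi/2$ on lossless lines with reactive meters. Fixing the slack-bus angle changes the order by at most a factor of two: apply the functional of order $2d$ to $f(\mathbf u\bar u_1/|v_1|)$.

### A. Effect of Additional Measurements and Relaxation Order

**Assumption 1.** The measurements consist of all squared magnitudes, one active or reactive meter on each line of a spanning tree $\mathcal T$, and any number of Hermitian forms in the voltages of a set $\mathcal S$ of $c\ge1$ buses. The magnitudes are fixed. The offsets $a_e$, $e\in\mathcal T$, are independent, with densities at most $B/(2\pi)$ on the circle.

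The additional measurements can be line flows, nodal injections, or relative phasors from phasor measurement units (PMUs), provided that $\mathcal S$ contains every bus they involve. Define

$$p_e:=\max\{\mathbb P(\sin a_e>0),\ \mathbb P(\sin a_e<0)\}\ge\tfrac12 .$$

With the best signs, objective (3) succeeds with probability at least $\prod_{e\in\mathcal T}p_e$.

The next lemma is a Fourier version of the fact that logarithmically many random numbers have finely spaced subset sums [17].

**Lemma 1.** *Let Assumption 1 hold and let $0<\epsilon\le1$. Put $r=\lceil(4B/\epsilon)^2\rceil$ and $\ell=\lceil(2r+1)\log_2(16d)\rceil$. A fixed set of $\ell$ tree lines fails to be $d$-flexible with probability at most $(\epsilon/2)^\ell$.*

*Proof.* For every integer $\xi\ge1$,
$$\mathbb E\cos^{2r}(\xi a_e)\le B\binom{2r}{r}4^{-r}\le B/\sqrt r\le\epsilon/4 .$$
If (4) fails, one of its products exceeds $1/(16d)$. Markov's inequality bounds the probability of this by $4d(16d)^{2r}(\epsilon/4)^\ell\le(\epsilon/2)^\ell$. ∎

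**Theorem 2.** *Let Assumption 1 hold. Let $\mathbf M_0$ be a fixed matrix whose nonzero off-diagonal entries lie on $\mathcal T$ or in $\mathcal S\times\mathcal S$. For every $\epsilon\in(0,1]$ there is a constant $C=C(B,\epsilon)$ such that*

$$\mathbb P\big(\text{(2) recovers }\mathbf v\big)\le\exp\big(C\,cd\log(2d)\big)\prod_{e\in\mathcal T}(p_e+\epsilon). \tag{5}$$

*In particular, if $B$ is fixed and $cd\log(2d)=o(N)$, this probability is at most $e^{o(N)}\prod_ep_e$.*

*Proof.* See Appendix B. ∎

The objectives allowed in [1] are supported on the metered lines, so they are covered. Evaluating $p_e$ gives the following.

**Corollary 1.** *In Theorem 2, let the tree-line angles be uniform on $[-\Theta,\Theta]$ with $\Theta>0$ fixed, and let $cd\log(2d)=o(N)$. The best recovery probability is $p^Ne^{o(N)}$, where:*

- *$p=\pi/(2\Theta)$ for active meters on lossless lines, if $\pi/2\le\Theta\le\pi$;*
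- *$p=(\Theta+\beta)/(2\Theta)$ for reactive meters on lines with resistance-to-reactance ratio $\tan\beta$, if $0\le\beta\le\Theta\le\pi/2$.*

Thus the $90^\circ$ limit of [1] is a sharp threshold in this regime. Below it recovery is certain, and above it recovery is exponentially unlikely. For reactive meters the threshold is $\beta$. On lossless lines $p=1/2$, which is the exponent obtained by guessing every flow direction.

### B. Effect of the Objective Function

We now replace $\mathbf u^*\mathbf M_0\mathbf u$ by any fixed real polynomial $F$ of degree at most $2d$ with $F(e^{\mathrm j\phi}\mathbf u)=F(\mathbf u)$ for all real $\phi$. This includes dense matrices $\mathbf M_0$.

**Theorem 3.** *Let Assumption 1 hold, and let each $a_e$ have the same distribution as $-a_e$. There is a constant $C=C(B)$ such that, if $N\ge C\,cd\log(2d)$, then for every such $F$ the relaxation fails to recover $\mathbf v$ with positive probability.*

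*Proof.* See Appendix C. ∎

### C. Radial Feeder Example

The following elementary upper bound shows that the dependence on $cd$ is nearly correct.

**Theorem 4.** *Suppose that each line of a spanning tree lies on a path of at most $K$ metered lines whose ends $s,t$ have both parts of $v_s\bar v_t$ measured. For almost every choice of phases, every feasible point of (2) with $d=K+2$ has $\mathbf X=\mathbf v\mathbf v^*$.*

*Proof.* See Appendix D. ∎

Consider a lossless feeder that is a path, with a reactive meter on each line and independent angles uniform on $[-\Theta,\Theta]$. Place $c\ge2$ PMUs evenly along it, including both ends, and put $K=\lceil(N-1)/(c-1)\rceil$.

**Corollary 2.** *On this feeder, almost every state is determined up to a global phase, even for $c=2$. The least order at which some phase-invariant polynomial objective gives almost sure recovery lies between $\Omega(K/\log(2K))$ and $K+2$. The constant depends only on $\Theta$.*

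## IV. Limits for the State Estimation Problem

The feeder of Corollary 2 identifies its state only from very precise data. We next give meshed networks in which the required order is polynomial in the inverse noise tolerance, up to a cap of order $\log N$.

We use the following theorem of Lubotzky, Phillips and Sarnak [18]. If $\Delta-1$ is a prime congruent to $1$ modulo $4$, there are connected $\Delta$-regular graphs $\Gamma_0$ with arbitrarily many vertices $n$, second largest adjacency eigenvalue at most $2\sqrt{\Delta-1}$, and girth at least $\frac23\log_{\Delta-1}n$.

Call the vertices of $\Gamma_0$ *junctions*. Replace each edge by a *corridor*, which is a path of $\ell+1$ lossless lines of unit reactance. The network has $N=n+\ell\Delta n/2$ buses. Measure all squared magnitudes and the reactive flow on every line. Also measure the active flow on one line of each corridor, its *anchor*.

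Draw $\mathbf v$ uniformly from the states with all $|v_k|=1$ and all $|\theta_e|\le\Theta$.

**Theorem 5.** *Fix $\Theta\in(0,\pi/2]$ and $\epsilon\in(0,1]$. There are constants $\Delta$, $\ell_0$ and $c_0>0$ with the following property. Let $\ell\ge\ell_0$ and $\tau=2^{-8\ell}$, and let $\mathbf M_0$ be a fixed matrix whose nonzero off-diagonal entries lie on lines. With probability $1-o(1)$ as $n\to\infty$, uniformly in $\ell$ and $\mathbf M_0$, both statements below hold.*

1. *Every $\mathbf v'\in\mathbb C^N$ whose measurement values are all within $\tau$ of those of $\mathbf v$ satisfies*
$$\min_\phi\|\mathbf v'-e^{\mathrm j\phi}\mathbf v\|_2\le\epsilon\sqrt N .$$

2. *For every $d\le\min\{\tau^{-c_0},\,c_0\log n\}$, relaxation (2) has a feasible point that costs no more than $\mathbf v$ and whose matrix $\mathbf X$ has $o(N^2)$ nonzero entries. In particular,*
$$\|\mathbf X-\mathbf v\mathbf v^*\|_F\ge(1-o(1))N .$$

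*Proof.* See Appendix E. ∎

By statement 1, if the noise is at most $\tau/2$ per meter, any state that fits the data to that tolerance is accurate. The point in statement 2 reproduces the noiseless readings. It therefore has the same residuals as the true state, for every noise vector and every loss function. The error analysis in [1] applies to every feasible point whose penalized cost is at most that of the true state. No guarantee of that kind extends to these measurements at these orders.

If $\mathbf M_0$ is real, as in the experiments of [1], the objective of (2) is constant on the feasible set. The spurious point is then an optimal solution.

**Remark 2.** Taking $\ell$ to be a large multiple of $\log\log n$ gives noise tolerance $(\log N)^{-O(1)}$ and failure at order $\Omega(\log N)$. This order is nearly optimal. Deleting one edge of $\Gamma_0$ lowers its Laplacian spectral gap by at most $2$, so the remaining graph has diameter $O(\log n)$. Every corridor therefore lies on a cycle of $O(\ell\log n)$ lines. Theorem 4, applied to the anchor and to the rest of this cycle, gives almost sure recovery from exact data at order $O(\log N\log\log N)$.

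## V. Conclusions

For independent line angles with bounded densities and sparse objectives, the half-circle condition of [1] gives the optimal recovery exponent throughout the regime $cd\log(2d)=o(N)$. On a path, leaving that regime by a logarithmic factor already permits almost sure recovery. On suitable meshed networks, relaxations of logarithmic order fail even for robustly identifiable states.

Three limitations remain. The bounds on the order differ by a logarithm. For general objectives we prove failure with positive probability, but not the exponential estimate (5). Finally, the spurious solutions let phases travel around the whole circle, so formulations that also bound the total spread of bus angles are not covered.

## Appendix

### A. Proof of Theorem 1

*Step 1: A distribution on each chain.* Orient chain $i$ from a hub $h_i$ to a hub $h_i'$. Give each of its lines $e=(s,t)$ the factor $m_e=e^{2\mathrm ja_e}$ if the chain runs from $s$ to $t$, and $m_e=e^{-2\mathrm ja_e}$ otherwise. Multiplying the voltages after $e$ by $m_e$ mirrors $e$. For a subset $\omega_i$ of the chain, put $Z_i=\prod_{e\in\omega_i}m_e$.

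We construct a probability distribution on $\omega_i$ with

$$\mathbb EZ_i^k=0\qquad(0<|k|\le2d). \tag{6}$$

Let $\mathbb E_0$ refer to a uniformly random subset, and put $r_k=\mathbb E_0Z_i^k$. Then $|r_k|=\prod_e|\cos(ka_e)|$, so (4) gives $\sum_{0<|k|\le4d}|r_k|\le1/2$.

We seek a density proportional to $w=1+\sum_{0<|m|\le2d}b_mZ_i^{-m}$. Condition (6) becomes

$$b_k+\sum_{m\ne k}r_{k-m}b_m=-r_k\qquad(0<|k|\le2d).$$

The off-diagonal part of this system has $\ell_1$ operator norm at most $1/2$. Hence there is a unique solution, and it satisfies $\|b\|_1\le1$. Uniqueness gives $b_{-k}=\bar b_k$. Thus $w$ is real and nonnegative, and $\mathbb E_0w\ge1/2$. Normalizing $w$ gives the distribution. Draw the $\omega_i$ independently.

*Step 2: A linear functional.* Let $\mathcal H_r$ be the span of the functions of $\omega=(\omega_i)$ that depend on at most $r$ chains. Introduce a formal variable $x_h$ for each hub, with $\bar x_h=x_h^{-1}$. For an integer vector $\zeta$ indexed by the chains, put

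$$Z^\zeta=\prod_iZ_i^{\zeta_i},\qquad\partial\zeta=\sum_i\zeta_i(\mathbf e_{h_i'}-\mathbf e_{h_i}).$$

For integer vectors $\alpha$ with $\|\alpha\|_1\le2d$ and for $\chi\in\mathcal H_{2d}$, define

$$\lambda(x^\alpha\chi)=\sum_{\zeta:\ \partial\zeta=\alpha,\ \|\zeta\|_\infty\le d}\mathbb E[Z^\zeta\chi], \tag{7}$$

and extend linearly.

Suppose that $\chi$ depends on a set of at most $2d$ chains, that $\|\zeta\|_\infty\le2d$, and that $\mathbb E[Z^\zeta\chi]\ne0$. By (6) and independence, $\zeta$ is supported on that set, which is a forest in $\Gamma$. Deleting an edge $i$ of the forest splits its tree into two parts, on which $\partial\zeta$ sums to $\zeta_i$ and $-\zeta_i$. Hence $2|\zeta_i|\le\|\partial\zeta\|_1$.

It follows that $\lambda(\chi)=\mathbb E\chi$. It also follows that, for $\chi\in\mathcal H_{2d}$,

$$\|\zeta\|_\infty\le2d,\quad\|\partial\zeta\|_1\le2d,\quad\mathbb E[Z^\zeta\chi]\ne0\quad\Longrightarrow\quad\|\zeta\|_\infty\le d. \tag{8}$$

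Put $Y_i=x_{h_i'}x_{h_i}^{-1}Z_i^{-1}$. If $\|\alpha\|_1\le2d-2$ and $\chi\in\mathcal H_{2d-1}$, then

$$\lambda(Y_i^{\pm1}x^\alpha\chi)=\lambda(x^\alpha\chi). \tag{9}$$

Indeed, both sides sum $\mathbb E[Z^\zeta\chi]$ over $\partial\zeta=\alpha$. The left side requires $\|\zeta\pm\mathbf e_i\|_\infty\le d$, and the right side requires $\|\zeta\|_\infty\le d$. Either condition bounds both norms by $2d$. Applying (8) to $\chi$ and to $Z_i^{\mp1}\chi$ shows that every nonzero term meets both conditions.

*Step 3: Positivity.* Work in the space $L^2$ of the distribution of $\omega$, where each $Z^\zeta$ acts as a unitary multiplication operator. Let $Q$ be the orthogonal projection onto $\mathcal H_d$. Let $\Pi_{i,k}$ project the $i$th tensor factor onto the span of $Z_i^k$. Then

$$Q_\zeta:=Z^\zeta QZ^{-\zeta}=\sum_{|J|\le d}\ \prod_{i\in J}(I-\Pi_{i,\zeta_i})\prod_{i\notin J}\Pi_{i,\zeta_i}.$$

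By (6), $\Pi_{i,k}$ and $\Pi_{i,0}$ are equal or orthogonal when $|k|\le2d$. Therefore $Q_\zeta$ commutes with $Q$ when $\|\zeta\|_\infty\le2d$.

Define a Hermitian block operator $G$, indexed by the vectors $\alpha$ with $\|\alpha\|_1\le d$, by

$$G_{\alpha'\alpha}=\sum_{\zeta:\ \partial\zeta=\alpha-\alpha',\ \|\zeta\|_\infty\le d}QZ^\zeta Q .$$

For $f=\sum_\alpha x^\alpha\chi_\alpha$ with $\chi_\alpha\in\mathcal H_d$, definition (7) gives $\lambda(|f|^2)=\langle G\chi,\chi\rangle$. We must show that $G\succeq0$.

The block $(G^2)_{\alpha''\alpha}$ is a sum of terms

$$QZ^{\zeta'}QZ^\zeta Q=Q_{\zeta'}\,QZ^{\zeta+\zeta'}Q. \tag{10}$$

Here $\zeta'$ ranges over the set

$$\mathcal Z(\alpha'')=\{\zeta':\|\zeta'\|_\infty\le d,\ \|\alpha''+\partial\zeta'\|_1\le d\},$$

and $\zeta$ satisfies $\partial(\zeta+\zeta')=\alpha-\alpha''$ and $\|\zeta\|_\infty\le d$.

The last condition can be replaced by $\|\zeta+\zeta'\|_\infty\le d$. To see this, note that either condition bounds both norms by $2d$, and that both $\partial\zeta$ and $\partial(\zeta+\zeta')$ have $\ell_1$ norm at most $2d$. If (10) is nonzero, then $QZ^\zeta Q$ and $QZ^{\zeta+\zeta'}Q$ are both nonzero. Products of two elements of $\mathcal H_d$ lie in $\mathcal H_{2d}$, so (8) gives both conditions.

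Summing (10) now yields

$$G^2=DG,\qquad D=\operatorname{diag}_{\alpha''}\Big(\sum_{\zeta'\in\mathcal Z(\alpha'')}Q_{\zeta'}\Big)\succeq0 .$$

If $G\chi=\mu\chi$ with $\chi\ne0$, then $\mu^2\|\chi\|^2=\mu\langle D\chi,\chi\rangle$. This rules out $\mu<0$, so $G\succeq0$.

*Step 4: The measurements.* For a bus $k$ in an inner area of chain $i$, let $\rho_k(\omega_i)$ be the product of $m_e$ over the lines of $\omega_i$ that precede this area. Define a substitution $\Phi$, compatible with conjugation, by

$$\Phi(u_k)=\begin{cases}v_kx_h&\text{if }k\text{ lies in hub }h,\\ v_kx_{h_i}\rho_k(\omega_i)&\text{if }k\text{ lies in an inner area of chain }i.\end{cases}$$

A monomial of degree $r$ is sent to $x^\alpha\chi$ with $\|\alpha\|_1\le r$ and $\chi\in\mathcal H_r$. Put $\Lambda=\lambda\circ\Phi$. Then $\Lambda(1)=1$, and Step 3 gives $\Lambda(|f|^2)\ge0$ for $\deg f\le d$.

If $k$ and $l$ lie in one area, then $\Phi(u_k\bar u_l)=v_k\bar v_l$. This proves property 1 and all constraints that involve one area.

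Now let $e=(s,t)$ be a line of chain $i$. Let $\mu_e(\omega_i)$ be the mirrored value of $v_s\bar v_t$ if $e\in\omega_i$, and the true value otherwise. Then $\Phi(u_s\bar u_t)=\mu_e$, except on the last line of the chain, where it equals $\mu_eY_i^{\pm1}$. In either case, (9) gives

$$\Lambda(f\,u_s\bar u_t)=\lambda\big(\Phi(f)\,\mu_e\big)\qquad(\deg f\le2d-2), \tag{11}$$

and likewise for the conjugate product. Both values of $\mu_e$ give the same reading (1), so the constraints of this meter hold. Taking $f=1$ proves property 2.

For an inequality $g\ge0$ as in Remark 1, let $\tilde g(\omega_i)\ge0$ be its value at $\mu_e$. If $\deg f\le d-1$, then (11) and Step 3 give $\Lambda(g|f|^2)=\lambda(|\tilde g^{1/2}\Phi(f)|^2)\ge0$.

Finally, $\Phi(u_k\bar u_l)=x_hx_{h'}^{-1}\chi$, where $k$ is attached to $h$, $l$ is attached to $h'$, and $\chi$ depends only on the chains whose inner areas contain $k$ or $l$. By Step 2, the value (7) vanishes unless $h=h'$ or these chains connect $h$ to $h'$. In both cases $k$ and $l$ are attached to a common hub. This proves property 3. ∎

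### B. Proof of Theorem 2

Let $\mathcal T_{\mathcal S}$ be the smallest subtree of $\mathcal T$ containing $\mathcal S$. Cutting it at the buses of $\mathcal S$ and at its branching buses gives fewer than $2c$ paths, called *segments*.

Take $\ell$ from Lemma 1. Within each segment, group the adverse lines in order into blocks of $\ell$ lines, leaving fewer than $\ell$ unused. Apart from an event of probability zero, recovery requires two conditions.

First, no line outside $\mathcal T_{\mathcal S}$ is adverse. Otherwise, rotating the side of that line away from $\mathcal S$ mirrors it. This gives a different matrix $\mathbf X$ with the same data and no larger cost.

Second, each segment has at most $2d$ flexible blocks. Otherwise, let $\mathcal W$ be the union of $2d+1$ of them. The components of $\mathcal T-\mathcal W$ form a row, and the first and last together contain $\mathcal S$. Merge these two into one area, and let every other component be an area. This is a chain decomposition whose chains are the blocks and whose graph $\Gamma$ is a cycle with $2d+1$ edges. Theorem 1 then excludes recovery.

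Fix a set $\mathcal A$ of lines in $\mathcal T_{\mathcal S}$, and let $b$ be the number of blocks formed from it by the rule above. Then $|\mathcal A|-2c\ell\le\ell b\le|\mathcal A|$. If $\mathcal A$ is the set of adverse tree lines and $\mathbf v$ is recovered, at least $b-4cd$ of these blocks are not flexible. By Lemma 1 and a union bound, the latter event has probability at most

$$2^b(\epsilon/2)^{\ell(b-4cd)}\le\epsilon^{|\mathcal A|}(2/\epsilon)^{6cd\ell}.$$

This event depends only on the offsets in $\mathcal A$. Independently of it, each line $e\notin\mathcal A$ is non-adverse with probability at most $p_e$. Summing over $\mathcal A$ gives

$$\mathbb P(\text{recovery})\le(2/\epsilon)^{6cd\ell}\sum_{\mathcal A\subseteq\mathcal T}\epsilon^{|\mathcal A|}\prod_{e\notin\mathcal A}p_e=(2/\epsilon)^{6cd\ell}\prod_{e\in\mathcal T}(p_e+\epsilon).$$

Since $\ell=O_{B,\epsilon}(\log(2d))$, this proves (5). For the last assertion, use $p_e+\epsilon\le e^{2\epsilon}p_e$, let $N\to\infty$, and then let $\epsilon\to0$. ∎

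### C. Proof of Theorem 3

If $\mathcal T_{\mathcal S}\ne\mathcal T$, mirroring a line outside $\mathcal T_{\mathcal S}$ preserves both the data and the distribution. At most one state in each mirrored pair is recovered, so failure has probability at least $1/2$.

Otherwise, some segment has at least $(N-1)/(2c)$ lines. For large enough $C$, it contains $2d+1$ consecutive blocks of the size in Lemma 1 with $\epsilon=1$. With positive probability all of them are flexible. Fix such a state $\mathbf v$, and use the decomposition of Appendix B and the distribution of Step 1.

For $\omega\subseteq\mathcal W$, let $\mathbf v^\omega$ be the state obtained by mirroring these tree lines while keeping the first component fixed. The last component is then rotated by $R(\omega)=\prod_iZ_i(\omega_i)$.

Apply the construction of Appendix A to $\mathbf v^\omega$, using the random subsets $\omega_i\mathbin\triangle\omega_i'$, where $\omega'$ has the distribution of Step 1. The chain products are now $Z_i(\omega_i')/Z_i(\omega_i)$, which satisfy (6). We obtain a functional $\Lambda^\omega$ that is feasible for the data of $\mathbf v^\omega$ and has the wrong matrix $\mathbf X$.

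Let $f$ be a phase-invariant monomial of degree at most $2d$. Let $\zeta_i^0$ be its degree in $\mathbf u$ minus its degree in $\bar{\mathbf u}$, counted over the components that follow chain $i$ in the row. Then $\|\zeta^0\|_\infty\le d$, and

$$f(\mathbf v^\omega)=f(\mathbf v)\,Z^{\zeta^0}(\omega)\,\chi(\omega),$$

where $\chi$ collects the factors $\rho_k$. The substitution for $\mathbf v^\omega$ sends $f$ to $f(\mathbf v^\omega)\,x^{\partial\zeta^0}\chi(\omega')/\chi(\omega)$.

On the cycle $\Gamma$, the solutions of $\partial\zeta=\partial\zeta^0$ are $\zeta=\zeta^0+\xi\mathbf 1$ with $\xi\in\mathbb Z$. Thus (7) becomes

$$\Lambda^\omega(f)=\sum_{\xi:\ \|\zeta^0+\xi\mathbf 1\|_\infty\le d}R(\omega)^{-\xi}\ \mathbb E_{\omega'}\big[R(\omega')^\xi f(\mathbf v^{\omega'})\big].$$

The range of $\xi$ contains $0$ and lies in $[-2d,2d]$. Averaging over $\omega$ removes every term with $\xi\ne0$, by (6). By linearity,

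$$\mathbb E_\omega\Lambda^\omega(F)=\mathbb E_\omega F(\mathbf v^\omega).$$

Some $\omega$ therefore satisfies $\Lambda^\omega(F)\le F(\mathbf v^\omega)$, and this $\mathbf v^\omega$ is not recovered.

There are finitely many maps $\mathbf v\mapsto\mathbf v^\omega$, and each preserves the distribution. The preimages of the failure set under these maps cover an event of positive probability. Hence the failure set has positive probability. ∎

### D. Proof of Theorem 4

Put $w_k=u_k/v_k$. Number the buses of one of the paths $0,\dots,K'$, where $K'\le K$, and put $U_i=w_i\bar w_{i-1}$. Let $m_i$ be the factor of its $i$th line, as in Step 1. For almost all phases, $\prod_{i\in\omega}m_i\ne1$ for every nonempty $\omega\subseteq\{1,\dots,K'\}$.

Write $\equiv$ for equality modulo polynomial multiples of the measurement equations. The magnitudes give $|w_i|^2\equiv1$, and the meter gives $U_i+m_i\bar U_i\equiv1+m_i$. Multiplying by $U_i$ yields $(U_i-1)(U_i-m_i)\equiv0$. Define

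$$I_\omega=\prod_{i\in\omega}\frac{U_i-1}{m_i-1}\prod_{i\notin\omega}\frac{U_i-m_i}{1-m_i}.$$

Then $\sum_\omega I_\omega=1$. Moreover, $I_\omega U_i\equiv m_iI_\omega$ if $i\in\omega$, and $I_\omega U_i\equiv I_\omega$ otherwise.

Using $w_i\equiv U_iw_{i-1}$ one line at a time, we obtain

$$\Lambda(I_\omega w_{K'}\bar w_0)=\Big(\prod_{i\in\omega}m_i\Big)\Lambda(I_\omega).$$

Every step uses multiples of degree at most $2K+4$, so it is valid at order $K+2$.

The measurement at the ends gives $w_{K'}\bar w_0\equiv1$. Hence $\Lambda(I_\omega)=0$ for $\omega\ne\emptyset$, and consequently $\Lambda(U_i)=1$. The positive semidefinite matrix $\Lambda(\mathbf w\mathbf w^*)$ thus equals $1$ on its diagonal and on a spanning tree. All its Gram vectors coincide, so $\mathbf X=\mathbf v\mathbf v^*$. ∎

### E. Proof of Theorem 5

Choose an admissible degree $\Delta\ge1300/\epsilon^2$. We increase $\ell_0$ as needed, depending only on $\Theta$ and $\epsilon$.

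Condition on the junction voltages. The corridors are then independent. Orient the lines along each corridor. Their angles are independent uniform variables on $[-\Theta,\Theta]$, conditioned on their sum modulo $2\pi$. The density of that sum tends uniformly to $1/(2\pi)$ as $\ell\to\infty$. For $\ell\ge\ell_0$, the joint density of the $\ell$ non-anchor angles is therefore at most $C_1=2\pi/\Theta$ times the independent uniform density.

*Statement 1.* Let $\mathbf v'$ fit the measurements to within $\tau$. On every line, $|\cos\theta_e'-\cos\theta_e|\le3\tau$. For $x,y\in[0,\pi]$ we have $|\cos x-\cos y|\ge2(x-y)^2/\pi^2$. Hence $e^{\mathrm j\theta_e'}$ is within $4\sqrt\tau$ of $e^{\mathrm j\theta_e}$ or of $e^{-\mathrm j\theta_e}$. On an anchor, the active meter gives $|\sin\theta_e'-\sin\theta_e|\le2\tau$, so the first alternative holds.

Put $w_k=v_k'/(|v_k'|v_k)$ and $\delta=2^{-3\ell}$, so that $\delta\ge4(\ell+1)\sqrt\tau$. In a corridor from junction $s$ to junction $t$, let $\mathcal A$ be the set of lines on which the first alternative fails. Then

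$$\Big|w_s\bar w_t-\prod_{e\in\mathcal A}e^{-2\mathrm j\theta_e}\Big|\le\delta. \tag{12}$$

Call the corridor *exceptional* if $\mathcal A\ne\emptyset$. In a non-exceptional corridor, every $w_k$ is within $\delta$ of $w_s$.

Round the junction values of $w$ to a $\delta$-net of the unit circle with at most $4/\delta$ points. Fix the rounded values. The probability that some nonempty set $\mathcal A$ of non-anchor lines satisfies (12) for these values, with tolerance $3\delta$, is at most $C_22^\ell\delta$, where $C_2$ depends only on $\Theta$. This follows from the density bound by conditioning on all angles but one in $\mathcal A$.

A union bound over rounded values and sets of corridors shows that some $\mathbf v'$ has at least $2n$ exceptional corridors with probability at most

$$(4/\delta)^n\,2^{\Delta n}\,(C_22^\ell\delta)^{2n}=\big(2^{\Delta+2}C_2^2\,2^{-\ell}\big)^n\le2^{-n}.$$

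Outside this event, and with $\Delta\delta^2\le1$, the sum of $|w_s-w_t|^2$ over the edges of $\Gamma_0$ is at most $9n$. The Laplacian spectral gap is at least $\Delta/2$. The junction values therefore have total squared distance at most $18n/\Delta$ from their mean.

Let $w_\star$ be a point of the unit circle nearest to this mean. The total squared distance of the junction values from $w_\star$ is at most $72n/\Delta$. The interior buses of exceptional corridors contribute at most $8\ell n$ to $\sum_k|w_k-w_\star|^2$. Those of the other corridors contribute at most $\ell(\Delta n\delta^2+144n)$. Altogether,

$$\sum_k|w_k-w_\star|^2\le157\,\ell n\le314N/\Delta .$$

Thus $\|\mathbf v'-w_\star\mathbf v\|_2\le(\tau+\sqrt{314/\Delta})\sqrt N\le\epsilon\sqrt N$.

*Statement 2.* It suffices to treat the largest permitted $d$. For $\theta$ uniform on $[-\Theta,\Theta]$, put

$$\gamma=\tfrac12+\tfrac12\sup_{\xi\ge1}\mathbb E|\cos(\xi\theta)| ,$$

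with $\xi$ ranging over the integers. Each expectation is below $1$ and they tend to $2/\pi$, so $\gamma<1$.

Call a corridor *good* if its adverse non-anchor lines form a $d$-flexible set, and *bad* otherwise. For each line, at least one of the values $\pm\theta_e$ is adverse. Each product in (4) therefore has expectation at most $C_1\gamma^\ell$. By Markov's inequality, a corridor is bad with probability at most $16dC_1\gamma^\ell$. Choose $c_0$ so that $\tau^{-c_0}\le\gamma^{-\ell/2}$. For $\ell\ge\ell_0$, this probability is at most $\Delta^{-10}$.

Let $g=\lfloor\frac12\log_\Delta n\rfloor$, which is less than the girth of $\Gamma_0$. The probability that some path of $g$ edges contains at least $g/2$ bad corridors is at most

$$n\Delta^g\,2^g\,\Delta^{-5g}\le\Delta^2(2/\Delta^2)^g=o(1).$$

Assume that there is no such path. Decrease $c_0$ so that $d\le g/4$ for large $n$. Every cycle of $\Gamma_0$ then contains more than $2d$ good corridors.

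Let $\mathcal W$ consist of the adverse non-anchor lines of the good corridors. Take as areas the components of the network after deleting $\mathcal W$. This is a chain decomposition in which $\Gamma$ is $\Gamma_0$ with its bad edges contracted. Every cycle of $\Gamma$ lifts to a cycle of $\Gamma_0$ with the same good edges, so it has more than $2d$ edges. Theorem 1 gives a feasible point that costs no more than $\mathbf v$.

Any path of at most $g$ edges in $\Gamma_0$ extends to one of exactly $g$ edges. Every path of bad corridors therefore has fewer than $g/2$ edges. A hub thus contains at most $\Delta^{g/2+1}\le\Delta n^{1/4}$ junctions, and $O(\ell n^{1/4})$ buses are attached to it. Each bus is attached to at most two hubs. By property 3, every row of $\mathbf X$ has $O(\ell n^{1/4})=o(N)$ nonzero entries. Every entry of $\mathbf v\mathbf v^*$ has modulus one, which gives the stated Frobenius bound. ∎
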